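# A Best Rank-Two Approximation That Exists Half of the Time: The Multi-class Nested Matrix-Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested matrix-tensor model describes noisy views of two-class data, which can be clustered by a best rank-one tensor approximation. With more classes the signal has rank $r\ge2$, and the natural estimator is a best rank-$r$ approximation. We ask whether this estimator exists when the dimensions grow and the signal-to-noise ratio is large and fixed. For $r=2$ we find an explicit phase transition. The probability of existence tends to exactly $1/2$ if the squared ratio of the two signal strengths lies strictly between one and the aspect ratio of the data matrix. It tends to $1$ if that squared ratio equals one or exceeds the aspect ratio. For every $r\ge3$, there is an open set of parameters on which the probability stays away from $0$ and $1$. In a symmetric rank-three case, its high-signal limit is $(\sqrt3-1)/2$. In these degenerate phases, all $r$ estimated label vectors merge into one, which is aligned only with the weakest signal.

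## 1 Introduction

Since Richard & Montanari (2014), spiked tensor models have been used to predict the accuracy of tensor methods. Seddik et al. (2023) adapted them to multi-view clustering. Their data matrix $\mathbf M$ contains two classes and is observed through many rescaled noisy views:

$$\mathbf T=\beta_T\,\mathbf M\otimes z+\text{noise}.$$

They estimate the labels by a best rank-one approximation of $\mathbf T$, and leave the multi-class case to future work.

With more classes, the signal in $\mathbf M$ has rank $r\ge2$, and so does the signal in $\mathbf T$. One would then fit $r$ rank-one terms. But tensors of rank at most $r$ do not form a closed set, so a best fit need not exist (de Silva & Lim, 2008). A strong signal with well-separated factors removes this difficulty. In the nested model, however, all $r$ signal terms share the factor $z$. We therefore ask: *how likely is the multi-class estimator to exist, and what does it return?*

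**Key contributions:**

1. We reduce the question to the maximization of a random function on a fixed Grassmannian. We compute its mean with an error smaller than its fluctuations (Theorem 1).
2. For $r=2$, we find the limiting probability of existence at large signal strength, off one critical curve. It equals $1/2$ on an open set of parameters (Theorem 2). We exhibit a similar phase at every rank (Theorem 3).
3. In these phases, rounding any estimated label vector performs at chance level on each of the $r-1$ strongest attributes of the data (Proposition 3).

The results concern global optima and assume no convergence of critical points.

**Related work on existence of tensor approximations:** De Silva & Lim (2008) showed that nonexistence occurs on sets of positive volume. Stegeman (2006, 2013) analyzed tensors with two slices, whose rank probabilities in the square Gaussian case were computed by Bergqvist & Forrester (2011). Stegeman & Friedland (2016) showed that a best rank-two approximation is generically a local optimum for multilinear rank $(2,2,2)$, and we use the same observation. Evert & De Lathauwer (2021) guarantee existence near a low-rank tensor. Their explicit radius is proportional to the separation of the third-mode factors, so it vanishes here. The link between rank and joint diagonalization, which we share with these works, is classical.

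Random matrix analyses cover rank-one approximation (Goulart et al., 2022; Seddik et al., 2021), unfoldings of the nested model (Lebeau et al., 2024a) and low multilinear rank (Lebeau et al., 2024b). Those estimators always exist. To our knowledge, the limiting probabilities below are new.

## 2 Notation and Background

We write $e_i$ for the standard basis vectors and $E_{ij}=e_ie_j^\top$. The symbols $O_P$ and $o_P$ denote bounds in probability.

### 2.1 Tensor Notations

**Ranks:** The rank of a real tensor is the least number of terms $u\otimes v\otimes w$ that sum to it. Its multilinear rank is at most $m$ if its three unfoldings have rank at most $m$.

**Slices and norms:** The third-mode slices of $\mathbf X\in\mathbb R^{n_1\times n_2\times n_3}$ are $X_0,\dots,X_{n_3-1}$. The Frobenius norm is $\|\cdot\|_F$ and the spectral norm is $\|\cdot\|$. If $\mathbf Y$ has multilinear rank at most $m$, expanding it in orthonormal bases gives

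$$|\langle\mathbf N,\mathbf Y\rangle|\le m^{3/2}\|\mathbf N\|\,\|\mathbf Y\|_F.\tag{1}$$

### 2.2 Gaussian Tools

We use Stein's lemma, the Gaussian Poincaré inequality and the following two results.

**Second-order Poincaré inequality** (Chatterjee, 2009, Theorem 2.2): Let $h$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment and variance $s^2>0$. Its total variation distance to the normal law with the same mean and variance is at most
$$2\sqrt5\,s^{-2}\,(\mathbb E\|\nabla h\|^4)^{1/4}\,(\mathbb E\|\nabla^2h\|^4)^{1/4}.$$

**Kostlan's formula** (Edelman & Kostlan, 1995): The binary cubic form of an isotropic Gaussian symmetric $2\times2\times2$ tensor has on average $\sqrt3$ real projective roots.

## 3 Main Results

### 3.1 The Multi-class Nested Model

Let $n=n_1+n_2+n_3$ and

$$\mathbf T=\beta_T\,\mathbf M\otimes z+\frac{\mathbf W}{\sqrt n},\qquad \mathbf M=\beta_M\sum_{a=1}^r\sigma_a\,x_a\otimes y_a+\frac{\mathbf Z}{\sqrt{n_1+n_2}}.$$

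The families $(x_a)$ and $(y_a)$ are orthonormal, $\|z\|=1$, and $\sigma_1\ge\dots\ge\sigma_r=1$. The entries of $\mathbf W$ and $\mathbf Z$ are independent standard Gaussians.

**Assumption 1 (Growth rate).** The parameters $r\ge2$, $\sigma$, $\beta_T>0$ and $\beta_M$ are fixed, and $n_i/n\to c_i>0$.

"For large $\beta_M$" means for every $\beta_M$ above a threshold that depends on $\sigma$, $\beta_T$ and the $c_i$, but not on $n$.

**Best rank-$r$ estimator:** Let $\mathcal E$ be the event that

$$\inf\{\|\mathbf T-\mathbf X\|_F^2:\operatorname{rank}\mathbf X\le r\}\tag{2}$$

is attained. A tensor of rank at most $r$ is *near-optimal* if its loss is within $1/n$ of (2).

### 3.2 Associated Random Function

By rotational invariance, take $x_a=e_a$ and $y_a=e_a$, and let $z$ select slice $0$. Put

$$S=\operatorname{diag}(\sigma_a),\qquad\varepsilon=\frac1{\beta_T\beta_M},\qquad\rho=1+\frac{\beta_T^2\,n}{n_1+n_2}.$$

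Padding $r\times r$ matrices with zeros, we have $\mathbf T=\varepsilon^{-1}S\otimes z+\mathbf N$. The entries of $\mathbf N$ are independent, with variance $\rho/n$ in slice $0$ and $1/n$ elsewhere.

Let $\mathcal G$ be the compact manifold of $r$-dimensional subspaces $\mathfrak a\subset\mathbb R^{r\times r}$ that contain $I$. Let $\mathcal C\subset\mathcal G$ consist of the *split* subspaces, those conjugate over $\mathbb R$ to the diagonal matrices. A commutative $\mathfrak a$ is split exactly when it contains a matrix with $r$ distinct real eigenvalues. So $\mathcal C$ is relatively open among commutative subspaces.

A *frame* of $\mathfrak a$ is an orthonormal basis $B_0=S/\|S\|_F,B_1,\dots,B_{r-1}$ of $S\mathfrak a$. Let $\theta=(A,P,Q,H)$ consist of matrices with $r$ columns and with $r$, $n_1-r$, $n_2-r$ and $n_3-1$ rows. Define

$$\hat A=S+\varepsilon A,\qquad U=\begin{bmatrix}I\\\varepsilon P\end{bmatrix},\qquad V=\begin{bmatrix}I\\\varepsilon Q\end{bmatrix},\qquad D_k=\hat AS^{-1}\sum_{j=0}^{r-1}H_{kj}B_j.$$

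Let $\mathbf X(\theta,\mathfrak a)$ have slices $X_0=\varepsilon^{-1}U\hat AV^\top$ and $X_k=UD_kV^\top$ for $k\ge1$. Let $\mathcal D$ be the set of $\theta$ whose four blocks have Frobenius norm at most $R$, and put

$$F(\mathfrak a)=\max_{\theta\in\mathcal D}\big\{\|\mathbf N\|_F^2-\|\mathbf T-\mathbf X(\theta,\mathfrak a)\|_F^2\big\}.$$

A change of frame only rotates $H$, so $F$ is a function on $\mathcal G$.

**Proposition 1 (Reduction).** There are constants $K,R,\varepsilon_0$ such that $\mathbb P(\|\mathbf N\|>K)\le e^{-n}$ and the following holds when $\|\mathbf N\|\le K$ and $\varepsilon\le\varepsilon_0$. The infimum (2) equals $\|\mathbf N\|_F^2-\sup_{\mathcal C}F$, and $\mathcal E$ occurs if and only if this supremum is attained in $\mathcal C$.

### 3.3 Limiting Function

Write $(\Theta_1,\Theta_2,\Theta_3)=(P,Q,H)$ and $\mathbf Y=\mathbf X-\varepsilon^{-1}S\otimes z$. With sums over the rows of $H$, define

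$$\begin{aligned}
G_1&=\rho\hat AV^\top V\hat A^\top+\varepsilon^2\textstyle\sum_kD_kV^\top VD_k^\top,\\
G_2&=\rho\hat A^\top U^\top U\hat A+\varepsilon^2\textstyle\sum_kD_k^\top U^\top UD_k,\\
[G_3]_{jl}&=\langle U\hat AS^{-1}B_jV^\top,\;U\hat AS^{-1}B_lV^\top\rangle.
\end{aligned}$$

We then have

$$\|\mathbf Y\|_F^2=\|A\|_F^2+\|P\hat A\|_F^2+\|Q\hat A^\top\|_F^2+\varepsilon^2\|P\hat AQ^\top\|_F^2+\operatorname{Tr}(HG_3H^\top).$$

These four quantities depend on $\theta$ only through $A$ and the matrices $\Theta_i^\top\Theta_i$. They therefore make sense when all blocks of $\theta$ are $r\times r$. Maximizing over such blocks of norm at most $R$, set

$$f(\mathfrak a)=\max_\theta\Big\{2\sum_{i=1}^3\sqrt{c_i}\operatorname{Tr}(\Theta_iG_i^{1/2})-\|\mathbf Y\|_F^2\Big\}.\tag{3}$$

A change of frame conjugates $H$ and $G_3$, so it leaves $f$ unchanged. In (3) and in Theorem 1, $c_i$ stands for $n_i/n$. Since $f$ is smooth in $(c_i,\rho)$, strict inequalities checked at the limiting values persist for large $n$. Finally, let

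$$\kappa(B)=c_1\|S^{-1}B\|_F^2+c_2\|BS^{-1}\|_F^2,\qquad\kappa(\mathfrak a)=\sum_{j\ge1}\kappa(B_j),$$
$$\mathfrak a_*=\operatorname{span}(I,E_{1r},\dots,E_{r-1,r}).$$

**Theorem 1 (Limiting function).** Under Assumption 1, the following hold for large $\beta_M$.

(a) On $\{\|\mathbf N\|\le K\}$,
$$F=f+n^{-1/2}\zeta+O(n^{-3/4})\quad\text{in }C^2(\mathcal G),$$
where $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|_{C^2}^2=O(1)$. Every subsequential limit of $\nabla\zeta(\mathfrak a_*)$ is a centered nondegenerate Gaussian vector.

(b) $f=\mathrm{const}+\varepsilon^2c_3\kappa+O(\varepsilon^3)$ in $C^2(\mathcal G)$.

(c) $\nabla f(\mathfrak a_*)=0$.

**Remark 1 (On part (c)).** The point $\mathfrak a_*$ lies on the boundary of $\mathcal C$. One might expect the $O(\varepsilon^3)$ term to move a maximum at $\mathfrak a_*$ to one side of that boundary. Part (c) shows that it does not, because $f$ has a sign symmetry that the finite model lacks. Existence is then decided by the fluctuation $\zeta$.

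### 3.4 Asymptotic Probability of Existence

**Theorem 2 (Rank two).** Let $r=2$ and $\alpha=\max(c_1/c_2,\,c_2/c_1)$. Under Assumption 1, for large $\beta_M$,

$$\lim_{n\to\infty}\mathbb P(\mathcal E)=\begin{cases}1&\text{if }\sigma_1=1,\\ 1/2&\text{if }1<\sigma_1^2<\alpha,\\ 1&\text{if }\sigma_1^2>\alpha.\end{cases}$$

This transition is absent in fixed dimension.

**Proposition 2 (Fixed dimensions).** Let $r=2$, fix $n_i\ge2$, and put $\nu=(\sigma_1+\sigma_1^{-1})/2$. As $\beta_M\to\infty$,
$$\mathbb P(\mathcal E)\to\mathbb P(\nu g_0^2+g_1^2>g_2^2),$$
where the $g_i$ are independent standard Gaussians.

For $\sigma_1=1$ this limit is $1/\sqrt2$, the probability that a $2\times2$ Gaussian matrix has real eigenvalues (Edelman, 1997). It always lies in $[1/\sqrt2,1)$, so the two limits commute in none of the three cases.

For general $r$, let $\mu=\max\{\sum_a\sigma_a^{-2}h_a^2:\|h\|=1,\ \sum_a\sigma_ah_a=0\}$.

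**Assumption 2 (Degenerate phase).** $c_1\sigma_1^{-2}+c_2>\max\{(c_1+c_2)\mu,\ c_1+c_2\sigma_{r-1}^{-2}\}$.

**Remark 2 (On Assumption 2).** For $r=2$ it reads $1<\sigma_1^2<c_2/c_1$. For any $r$ with $\sigma_{r-1}>1$ we have $\mu<1$, so it holds once the ratio $c_2/c_1$ of samples to features is large enough. For $\sigma=(\sqrt2,\sqrt2,1)$ it reads $c_2>4c_1$.

**Theorem 3 (Higher ranks).** Let $r\ge3$. Under Assumptions 1 and 2, for large $\beta_M$,

$$0<\liminf_{n\to\infty}\mathbb P(\mathcal E)\le\limsup_{n\to\infty}\mathbb P(\mathcal E)<1.$$

If moreover $r=3$ and $\sigma_1=\sigma_2$, both the liminf and the limsup tend to $(\sqrt3-1)/2$ as $\beta_M\to\infty$.

## 4 Application to Multi-view Clustering

Suppose that each of the $n_2$ samples carries $r$ binary attributes, recorded in orthogonal vectors $\ell_a\in\{\pm1\}^{n_2}$, and that $y_a=\ell_a/\sqrt{n_2}$. The direct extension of the rule of Seddik et al. (2023) fits

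$$\mathbf X=\sum_{a=1}^r\lambda_a\,u_a\otimes v_a\otimes w_a,\qquad\lambda_a>0,\quad\|u_a\|=\|v_a\|=\|w_a\|=1,$$

and returns the labelings $\operatorname{sign}(v_a)$.

**Proposition 3 (Collapse onto the weakest attribute).** Suppose that Assumptions 1 and 2 hold and that $\beta_M$ is large. Let $\delta_n=n^{-1/4}$ if $r=2$ and $\delta_n=n^{-1/2}$ if $r\ge3$. Uniformly over near-optimal fits:

(a) The vectors $v_1,\dots,v_r$ agree up to signs and errors $O_P(\delta_n)$. Moreover, $\langle v_a,y_i\rangle=O_P(\delta_n)$ for every $a$ and every $i<r$.

(b) $1/\max_a\lambda_a=O_P(\delta_n)$.

(c) For every $a$ and every $i<r$, the fraction of samples on which $\operatorname{sign}(v_a)$ agrees with $\ell_i$ tends to $1/2$ in probability.

The failure thus occurs whether or not the estimator exists. The information is still present in the fit: the *span* of the $v_a$ is the column space of $V$, which lies within angle $O(1/\beta_M)$ of $\operatorname{span}(y_a)$. Multi-class clustering should use an orthonormal basis of this span in place of the individual factors.

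## 5 Conclusion & Perspectives

On an open set of parameters, the correctly specified low-rank fit of a strong multi-class signal exists with a nontrivial probability, and its factors miss all but the weakest attribute. We have not treated the critical curve $\sigma_1^2=\alpha>1$, ranks $r\ge3$ outside Assumption 2, or weak signals. Our threshold on $\beta_M$ is not explicit. We also do not know whether the probability in Theorem 3 tends to zero as $r$ grows.

## References

- Bergqvist, G., Forrester, P. J. (2011). Rank probabilities for real random $N\times N\times2$ tensors. *Electron. Commun. Probab.* 16.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- Delone, B. N., Faddeev, D. K. (1964). *The Theory of Irrationalities of the Third Degree*. AMS.
- de Silva, V., Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 30.
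- Edelman, A. (1997). The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.* 60.
- Edelman, A., Kostlan, E. (1995). How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.* 32.
- Evert, E., De Lathauwer, L. (2021). Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor. arXiv:2112.08283.
- Goulart, J. H. de M., Couillet, R., Comon, P. (2022). A random matrix perspective on random tensors. *J. Mach. Learn. Res.* 23.
- Lebeau, H., Seddik, M. E. A., Goulart, J. H. de M. (2024a). Performance gaps in multi-view clustering under the nested matrix-tensor model. arXiv:2402.10677.
- Lebeau, H., Chatelain, F., Couillet, R. (2024b). A random matrix approach to low-multilinear-rank tensor approximation. arXiv:2402.03169.
- Poonen, B. (2008). The moduli space of commutative algebras of finite rank. *J. Eur. Math. Soc.* 10.
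- Richard, E., Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS*.
- Seddik, M. E. A., Guillaud, M., Couillet, R. (2021). When random tensors meet random matrices. arXiv:2112.12348.
- Seddik, M. E. A., Achab, M., Goulart, H., Debbah, M. (2023). A nested matrix-tensor model for noisy multi-view clustering. arXiv:2305.19992.
- Stegeman, A. (2006). Degeneracy in Candecomp/Parafac explained for $p\times p\times2$ arrays of rank $p+1$ or higher. *Psychometrika* 71.
- Stegeman, A. (2013). On the (non)existence of best low-rank approximations of generic $I\times J\times2$ arrays. arXiv:1309.5727.
- Stegeman, A., Friedland, S. (2016). On best rank-2 and rank-(2,2,2) approximations of order-3 tensors. arXiv:1604.06011.

## A Technical Proofs

"Bounded" means bounded independently of the dimensions. Derivatives are measured in operator norm, with the Frobenius norm on increments. Frames are chosen smoothly on finitely many charts of $\mathcal G$.

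### A.1 Proof of Proposition 1

A union bound over $1/6$-nets of the three spheres gives
$$\mathbb P(\|\mathbf N\|>K)\le2\cdot13^ne^{-nK^2/(8\rho)},$$
which is at most $e^{-n}$ for large $K$. The objective defining $F$ is $J=2\langle\mathbf N,\mathbf Y\rangle-\|\mathbf Y\|_F^2$, where

$$Y_0=\begin{bmatrix}A&\hat AQ^\top\\P\hat A&\varepsilon P\hat AQ^\top\end{bmatrix},\qquad Y_k=\begin{bmatrix}D_k&\varepsilon D_kQ^\top\\\varepsilon PD_k&\varepsilon^2PD_kQ^\top\end{bmatrix}.$$

These formulas make sense for all real $\varepsilon$.

**Lemma 1.** For every large $R$ there is $\varepsilon_0>0$ such that, if $\|\mathbf N\|\le K+1$ and $|\varepsilon|\le\varepsilon_0$, then $\nabla_\theta^2J\preceq-I$ on $\mathcal D$ and the maximizer is interior. The maximizer and $F$ are smooth in $(\mathfrak a,\varepsilon,\mathbf N)$, with bounded derivatives of every order.

*Proof.* The map $\mathbf Y$ is a sum of boundedly many bounded multilinear expressions in $(\theta,B,\varepsilon)$, each with values of multilinear rank at most $r$. Its derivatives in unit directions thus have bounded norm and bounded multilinear rank. By (1), all derivatives of $J$ are bounded.

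At $\varepsilon=0$, $\mathbf Y$ is linear in $\theta$ and
$$\|\mathbf Y\|_F^2=\|A\|_F^2+\|PS\|_F^2+\|QS\|_F^2+\|H\|_F^2.$$
So $\nabla^2_\theta J\preceq-2I$, and the unconstrained maximizer has norm at most $R/2$ for large $R$. On $\mathcal D$, the gradient and Hessian change by $O(\varepsilon)$, which proves the first claim. The second follows by repeatedly differentiating $\nabla_\theta J=0$. ∎

Let $\mathbf X=\sum_{a\le r}u_a\otimes v_a\otimes w_a$ have loss at most $\|\mathbf N\|_F^2+1$. This covers all near-optimal tensors, because the signal itself has loss $\|\mathbf N\|_F^2$. By (1),
$$\|\mathbf Y\|_F^2\le2(2r)^{3/2}K\|\mathbf Y\|_F+1,$$
so $\|\mathbf Y\|_F$ is bounded independently of $R$.

For small $\varepsilon$, the top-left block $\hat A$ of $\varepsilon X_0$ therefore satisfies $\|\hat A^{-1}\|\le2$. Hence $X_0$ has rank $r$ and equals $\varepsilon^{-1}U\hat AV^\top$ with bounded $A,P,Q$. The $u_a$ and $v_a$ must be bases of its column and row spaces, and $w_{a,0}\ne0$. After rescaling,
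$$u_a=U\hat Ap_a,\qquad v_a=Vq_a,\qquad\textstyle\sum_ap_aq_a^\top=I.$$

Thus $\mathfrak a=\operatorname{span}(p_aq_a^\top)$ is split, and the $q_a$ are its common left eigenvectors. Also $X_k=UD_kV^\top$ with $D_k\in\hat A\mathfrak a$. Since $D_k$ is a block of $Y_k$, the corresponding $H$ is bounded. So $\mathbf X=\mathbf X(\theta,\mathfrak a)$ with $\theta\in\mathcal D$, provided $R$ was chosen large.

Conversely, $\mathbf X(\theta,\mathfrak a)$ has rank at most $r$ for every split $\mathfrak a$. Both claims follow. ∎

### A.2 Proof of Theorem 1

**Cutoff.** Convolve the indicator of $\{\|\mathbf N\|\le K+\frac12\}$ with a product of smooth bumps of radius $(4\sqrt{n_1n_2n_3})^{-1}$. The result $\chi$ equals $1$ on $\{\|\mathbf N\|\le K\}$ and is supported in $\{\|\mathbf N\|<K+1\}$. Its first two derivatives are bounded by a power of $n$. Any expectation containing a derivative of $\chi$ is thus exponentially small. We set
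$$\zeta=\sqrt n\,(\chi F-\mathbb E\chi F).$$

**The mean.** We use Slepian's interpolation. Let $\Xi_i$ have the shape of $\Theta_i$ and independent $\mathcal N(0,1/n)$ entries, independent of $\mathbf N$. Put $\tilde Y=(\Theta_iG_i^{1/2})_{i\le3}$ and

$$J_\tau=2\sqrt\tau\,\langle\mathbf N,\mathbf Y\rangle+2\sqrt{1-\tau}\,\langle\Xi,\tilde Y\rangle-\|\mathbf Y\|_F^2,\qquad0\le\tau\le1.$$

We may assume $K$ is so large that $\mathbb P(\|\Xi\|_F>K)\le e^{-n}$. Let $\tilde\chi$ be $\chi$ times a smooth cutoff of $\|\Xi\|_F$ between $K$ and $K+1$. At $\varepsilon=0$ we have $G_1=G_2=\rho S^2$ and $G_3=I$, so $\tilde Y$ is linear. The proof of Lemma 1 therefore applies to (3), and to $J_\tau$ uniformly in $\tau$.

Let $\theta_\tau$ be the maximizer and $F_\tau$ the maximum of $J_\tau$. By the envelope theorem,
$$\partial_\tau F_\tau=\tau^{-1/2}\langle\mathbf N,\mathbf Y(\theta_\tau)\rangle-(1-\tau)^{-1/2}\langle\Xi,\tilde Y(\theta_\tau)\rangle.$$
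Write $\Omega=(-\nabla^2_\theta J_\tau)^{-1}$, and let primes denote Jacobians in $\theta$. The derivatives of $\theta_\tau$ in $\mathbf N$ and $\Xi$ are $2\sqrt\tau\,\Omega\mathbf Y'^\top$ and $2\sqrt{1-\tau}\,\Omega\tilde Y'^\top$. Let $\Sigma$ multiply slice $0$ by $\rho$. Stein's lemma gives

$$\partial_\tau\mathbb E\tilde\chi F_\tau=\frac2n\,\mathbb E\,\tilde\chi\operatorname{Tr}\big[\Omega(\mathbf Y'^\top\Sigma\mathbf Y'-\tilde Y'^\top\tilde Y')\big]+O\Big(\frac{e^{-n/2}}{\sqrt{\tau(1-\tau)}}\Big).\tag{4}$$

Consider increments with $\dot A=0$ and $\Theta_i^\top\dot\Theta_i=0$ for all $i$. They form a subspace of codimension at most $4r^2$. On it, $U^\top\dot U=V^\top\dot V=0$. The contributions of $\dot P$, $\dot Q$ and $\dot H$ to each slice of $\dot{\mathbf Y}$ are then mutually orthogonal, and
$$\langle\dot{\mathbf Y},\Sigma\dot{\mathbf Y}\rangle=\sum_i\operatorname{Tr}(\dot\Theta_iG_i\dot\Theta_i^\top).$$
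Since $\dot G_i=0$ on this subspace, the right side is also the squared norm of the increment of $\tilde Y$.

The quadratic form of $\mathbf Y'^\top\Sigma\mathbf Y'-\tilde Y'^\top\tilde Y'$ thus vanishes on the subspace, so this matrix has rank at most $8r^2$. The trace in (4) is therefore bounded. Integrating,
$$\mathbb E\chi F=\mathbb E\tilde\chi F_0+O(1/n).$$

The function $J_0$ is invariant under left orthogonal transformations of $\Theta_i$ that fix $\Xi_i$. By uniqueness, the optimal $\Theta_i$ has its columns in the column space of $\Xi_i$. Let $\Gamma_i=\Xi_i^\top\Xi_i$. In the orthonormal basis $\Xi_i\Gamma_i^{-1/2}$, the problem becomes (3) with $\sqrt{c_i}\,I$ replaced by $\Gamma_i^{1/2}$.

Its value is bounded on the support of $\tilde\chi$ and smooth near $\Gamma_i=c_iI$. It therefore differs from its affine Taylor approximation by $O(\sum_i\|\Gamma_i-c_iI\|_F^2)$. Both the mean and the second moment of $\Gamma_i-c_iI$ are $O(1/n)$. Hence
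$$\mathbb E\chi F=f+O(1/n)\quad\text{uniformly on }\mathcal G.$$
Both functions are bounded in $C^8$. The inequality $\|h\|_{C^2}\le C\|h\|_{C^0}^{3/4}\|h\|_{C^8}^{1/4}$ gives the error term in (a).

**The fluctuations.** Apply the Poincaré inequality to each $\mathfrak a$-derivative of $\zeta$, using Lemma 1. Sobolev embedding then gives $\mathbb E\|\zeta\|_{C^2}^2=O(1)$.

Let $F^\circ$ and $\zeta^\circ$ be the functions $F$ and $\zeta$ at $\varepsilon=0$. All derivatives of $F-F^\circ$ in $(\mathfrak a,\mathbf N)$ are $O(\varepsilon)$, so the same argument gives
$$\mathbb E\|\zeta-\zeta^\circ\|_{C^2}^2=O(\varepsilon^2).\tag{5}$$
Up to a term independent of $\mathfrak a$,
$$F^\circ(\mathfrak a)=\sum_{k\ge1}\sum_{j\ge1}\langle N_k,B_j\rangle^2.\tag{6}$$

A tangent vector to $\mathcal G$ is a family $(\dot B_j)_{j\ge1}$ orthogonal to $S\mathfrak a$. The derivative of (6) along it is $2\sum_{k,j}\langle N_k,B_j\rangle\langle N_k,\dot B_j\rangle$. The derivative of $\zeta^\circ$ thus has limiting variance $4c_3\sum_j\|\dot B_j\|_F^2$.

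By (5), for small $\varepsilon$, every derivative of $\zeta$ in a unit direction has variance bounded below. As a function of the standardized entries of $\mathbf N$, it has gradient $O(1)$ and Hessian $O(n^{-1/2})$ in $L^4$, by Lemma 1. Chatterjee's inequality and the Cramér–Wold device complete (a).

**The expansion.** The objective in (3) has the form $-\|A\|_F^2+\Psi(\hat A,P,Q,H,\varepsilon^2)$. Let $\psi(\hat A,e)$ be the maximum of $\Psi(\hat A,\cdot,e)$. At $e=0$,
$$\Psi=\sum_i\Big[2\sqrt{c_i}\operatorname{Tr}(\Theta_iG_i^{1/2})-\rho_i^{-1}\|\Theta_iG_i^{1/2}\|_F^2\Big],\qquad(\rho_1,\rho_2,\rho_3)=(\rho,\rho,1),$$
and the $G_i$ depend only on $\hat A$ and the frame. So $\psi(\hat A,0)=r\sum_i\rho_ic_i$ is constant, and
$$f=\psi(S,0)+\varepsilon^2\partial_e\psi(S,0)+O(\varepsilon^3).$$

At $(S,0)$ the maximizer is $P=\sqrt{c_1\rho}\,S^{-1}$, $Q=\sqrt{c_2\rho}\,S^{-1}$, $H=\sqrt{c_3}\,I$. At this point a variation of $G_3$ has no first-order effect on $\Psi$. For $i=1,2$, a variation $\dot G_i$ contributes $c_i\operatorname{Tr}(S^{-2}\dot G_i)$.

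The parts of $\partial_eG_1$ and $\partial_eG_2$ that depend on $\mathfrak a$ are $c_3\sum_{j\ge1}B_jB_j^\top$ and $c_3\sum_{j\ge1}B_j^\top B_j$. This gives (b) pointwise. It holds in $C^2$ because $f$ is jointly smooth in $(\mathfrak a,\varepsilon)$.

**The critical point.** Let $\Pi$ be orthogonal and commute with $S$. Conjugating $A,P,Q$ and the frame by $\Pi$ shows that
$$f(\Pi\mathfrak a\Pi^\top)=f(\mathfrak a).\tag{7}$$
The sign matrices $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_r)$ fix $\mathfrak a_*$, and hence fix $\nabla f(\mathfrak a_*)$.

The tangent direction that moves $E_{ir}$ towards $E_{jk}$ is multiplied by $\pi_i\pi_r\pi_j\pi_k$. A direction that moves it towards a diagonal matrix is multiplied by $\pi_i\pi_r$. So the only invariant directions move $E_{ir}$ towards $E_{ri}$. It suffices to show that $f$ is even in each angle $\phi_i$ on the frames
$$B_i=\cos\phi_i\,E_{ir}+\sin\phi_i\,E_{ri}.\tag{8}$$

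For these frames, $\Pi B_j\Pi=\pi'_jB_j$, where $\pi'_0=1$ and $\pi'_j=\pi_j\pi_r$. With $\Pi'=\operatorname{diag}(\pi'_j)$, the objective in (3) is invariant under
$$(A,P,Q,H)\mapsto(\Pi A\Pi,\ \Pi P\Pi,\ \Pi Q\Pi,\ \Pi'H\Pi').$$
The unique maximizer is fixed by all these maps, so its four blocks are diagonal. For diagonal blocks, the $G_i$ are diagonal and the objective involves the angles only through $\cos^2\phi_i$ and $\sin^2\phi_i$. This proves (c). ∎

### A.3 Local Analysis under Assumption 2

We use the classical structure-constant coordinates (see Poonen, 2008). Each $\mathfrak a$ near $\mathfrak a_*$ has a unique basis $I,L_1,\dots,L_{r-1}$ with $L_ie_r=e_i$. Write
$$L_ie_j=\sum_{l<r}t_{ij}^l\,e_l+d_{ij}\,e_r,\qquad i,j<r.$$
Then $\omega=(t,d)$ is a chart centered at $\mathfrak a_*$. It covers every $\mathfrak a$ with $\mathfrak ae_r=\mathbb R^r$, and some of these are split.

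For $\lambda>0$, the scaling
$$(t,d)\mapsto(\lambda t,\lambda^2d)\tag{9}$$
multiplies each $L_i$ by $\lambda$ and conjugates it by $\operatorname{diag}(1,\dots,1,\lambda)$. It therefore preserves $\mathcal C$. Hence $\mathfrak a_*\in\overline{\mathcal C}$ and $\sup_{\mathcal C}F\ge F(\mathfrak a_*)$.

Consider the quadratic form $\kappa$ on $S^\perp$. Each $E_{ij}$ with $i\ne j$ is an eigenvector, with eigenvalue $c_1\sigma_i^{-2}+c_2\sigma_j^{-2}$. The largest eigenvalue on diagonal matrices is $(c_1+c_2)\mu$. Assumption 2 says that $E_{1r},\dots,E_{r-1,r}$ carry the $r-1$ largest eigenvalues, with a strict gap. So $\mathfrak a_*$ is the unique maximizer of $\kappa$ on $\mathcal G$, and it is nondegenerate.

By Theorem 1(b,c), for small $\varepsilon$ there is a ball $\mathcal U$ around $\omega=0$ on which $f$ is strongly concave, and $\sup_{\mathcal G\setminus\mathcal U}f<f(0)$. By Theorem 1(a), with probability tending to one $F$ has both properties, with constants independent of $n$. Moreover,
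$$\sqrt n\,\nabla F(0)=\xi_n+o(1),\qquad\xi_n:=\nabla\zeta(0).$$
Consequently,
$$\sup\{\|\omega\|:F(\omega)\ge F(0)-1/n\}=O_P(n^{-1/2}).\tag{10}$$
We write $\Lambda=-\lim_n\nabla^2f(0)$, which is positive definite.

### A.4 Proof of Theorem 2

Let $\sigma=\sigma_1$ and $E_0=\operatorname{diag}(1,-\sigma)/\sqrt{1+\sigma^2}$. A point of $\mathcal G$ is a unit matrix $B_1=b_0E_0+b_1E_{12}+b_2E_{21}$, up to sign. Computing the discriminant of $S^{-1}B_1$ gives
$$\mathcal C=\{\Delta>0\},\qquad\Delta=\nu b_0^2+2b_1b_2.$$
We also have
$$\kappa(E_{12})-\kappa(E_0)=\frac{(\sigma^2-1)(c_2-c_1\sigma^2)}{\sigma^2(1+\sigma^2)},$$
and the same formula for $E_{21}$ with $c_1$ and $c_2$ exchanged.

**Case $\sigma^2>\alpha$.** Here $E_0\in\mathcal C$ is the unique maximizer of $\kappa$. By Theorem 1, $F(E_0)>\max_{\Delta\le0}F$ with probability tending to one. The maximum of $F$ on $\mathcal G$ is then attained in $\mathcal C$.

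**Case $1<\sigma^2<\alpha$.** Exchanging the first two modes if necessary, we may suppose that Assumption 2 holds. With probability tending to one, the global maximizer $\hat\omega=(\hat t,\hat d)$ of $F$ is its only critical point in $\mathcal U$, and
$$\sqrt n\,\hat\omega=\Lambda^{-1}\xi_n+o_P(1).$$

If $\hat\omega\in\mathcal C$, then $\mathcal E$ occurs. Conversely, a maximizer of $F$ on $\mathcal C$ has value at least $F(0)$, so it lies in $\mathcal U$. It is critical because $\mathcal C$ is open, so it equals $\hat\omega$.

Since $L_1=\begin{bmatrix}t&1\\d&0\end{bmatrix}$, the event $\mathcal E$ is equivalent to $\hat t^2+4\hat d>0$. Now
$$\sqrt n\,(\hat t^2+4\hat d)=4[\Lambda^{-1}\xi_n]_2+o_P(1).$$
This sequence is tight, and each of its limits is a centered Gaussian with positive variance. Therefore $\mathbb P(\mathcal E)\to1/2$.

**Case $\sigma=1$.** Now $\kappa$ is constant, and we need a finer expansion. Every point of $\{\Delta=0\}$ is orthogonally conjugate to $E_{12}$. By (7) and Theorem 1(a), it suffices to prove
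$$f\big((E_{12}+E_{21})/\sqrt2\big)>f(E_{12}).\tag{11}$$
Indeed, the maximum of $F$ on $\{\Delta\ge0\}$ is then attained in $\mathcal C$ with probability tending to one.

Both frames in (11) have the form (8), so we may take diagonal blocks in (3). Write
$$P=\operatorname{diag}(p_i),\quad Q=\operatorname{diag}(q_i),\quad HG_3^{1/2}=\operatorname{diag}(h_0,h_1),$$
$$a_i=1+\varepsilon A_{ii},\quad u_i=1+\varepsilon^2p_i^2,\quad v_i=1+\varepsilon^2q_i^2.$$
Define $\eta=\eta_1=-\eta_2$ and $m$ by
$$\frac{\varepsilon^2}2+\eta=\frac{\varepsilon^2a_1^2b_1^2u_1v_2}{a_1^2b_1^2u_1v_2+a_2^2b_2^2u_2v_1},\qquad m=\rho+\frac{\varepsilon^2h_0^2}{\sum_ja_j^2u_jv_j}.$$
The diagonal entries of $G_1$ and $G_2$ are then
$$G_{1,i}=ma_i^2v_i+\frac{h_1^2(\varepsilon^2/2+\eta_i)}{u_i},\qquad G_{2,i}=ma_i^2u_i+\frac{h_1^2(\varepsilon^2/2-\eta_i)}{v_i},$$
and the objective is
$$\sum_{i=1}^2\Big[2p_i\sqrt{c_1G_{1,i}}+2q_i\sqrt{c_2G_{2,i}}-A_{ii}^2-a_i^2(p_i^2+q_i^2+\varepsilon^2p_i^2q_i^2)\Big]+\sum_{j=0}^1(2\sqrt{c_3}\,h_j-h_j^2).$$

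Treat $\eta$ as a free small parameter, and let $\varphi(\eta,\varepsilon)$ be the maximum. It is smooth by strong concavity. Exchanging $i=1$ and $i=2$ shows that it is even in $\eta$.

For $B_1=E_{12}$ we have $\eta=\varepsilon^2/2$, so $f(E_{12})=\varphi(\varepsilon^2/2,\varepsilon)$. At $\eta=0$ the maximizer is symmetric in $i$, which is consistent with $b_1=b_2$. So the left side of (11) is at least $\varphi(0,\varepsilon)$.

Put $\vartheta_i=c_3\eta_i$. At $\varepsilon=0$ the maximizer is
$$A=0,\qquad h_j=\sqrt{c_3},\qquad p_i^2=c_1(\rho+\vartheta_i),\qquad q_i^2=c_2(\rho-\vartheta_i),$$
and $\varphi(\eta,0)$ does not depend on $\eta$.

The order-$\varepsilon$ term of the objective is linear in $A$. At the values of $p,q,h$ above, it equals $-2(c_1-c_2)\sum_i\vartheta_iA_{ii}$. Optimizing it against $-\sum_iA_{ii}^2$ contributes $\varepsilon^2(c_1-c_2)^2\sum_i\vartheta_i^2$.

The order-$\varepsilon^2$ term at the same point is
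$$\sum_i\big[c_1(c_3+\rho q_i^2-\vartheta_ip_i^2)+c_2(c_3+\rho p_i^2+\vartheta_iq_i^2)-p_i^2q_i^2\big].$$
Since $\vartheta_1+\vartheta_2=0$, this is a constant plus $(c_1c_2-c_1^2-c_2^2)\sum_i\vartheta_i^2$. Adding the two contributions and using evenness in $\eta$,
$$\varphi(\eta,\varepsilon)-\varphi(0,\varepsilon)=-2c_1c_2c_3^2\,\varepsilon^2\eta^2+O(\varepsilon^3\eta^2).$$
This is negative at $\eta=\varepsilon^2/2$ for small $\varepsilon$, which proves (11). ∎

### A.5 Proof of Proposition 2

Fix $\mathbf N$, which does not depend on $\beta_M$. Apply the deterministic part of Section A.1 with $K=\|\mathbf N\|$. As $\varepsilon\to0$, $F$ converges in $C^2$ to $F^\circ$. By (6), this is an isotropic Wishart quadratic form in $b\in\mathbb S^2$, plus a constant. Its top eigenvector $\hat b$ is almost surely unique up to sign, and is uniformly distributed.

If $\Delta(\hat b)>0$, then $\mathcal E$ holds for small $\varepsilon$. Conversely, suppose that $\mathcal E$ holds along a sequence $\varepsilon\to0$. The maximizers on $\mathcal C$ are local maxima on $\mathcal G$. They accumulate at a critical point of $F^\circ$ with negative semidefinite Hessian. This point must be $\pm\hat b$, so $\Delta(\hat b)\ge0$.

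By dominated convergence, $\mathbb P(\mathcal E)\to\mathbb P(\Delta(\hat b)>0)$. The eigenvalues of $\Delta$ are $\nu$, $1$ and $-1$, which gives the formula. ∎

### A.6 Proof of Theorem 3

**A projection problem.** Every subspace in $\overline{\mathcal C}$ is commutative. Applying $L_iL_j=L_jL_i$ to $e_r$ shows that $t$ lies in the space $\mathcal T$ of arrays symmetric in $(i,j)$.

Since $r\ge3$, we can fix for each $i$ an index $k<r$ with $k\ne i$. The $e_k$-component of $L_kL_ie_j=L_iL_ke_j$ reads
$$d_{ij}=\sum_{l<r}\big(t_{kj}^lt_{il}^k-t_{ij}^lt_{kl}^k\big).$$
So commutative subspaces lie on the graph of a quadratic map $d=d(t)$. By (9), the set $\mathcal K$ of $t$ for which $(t,d(t))$ is split is a cone.

For $s\in\mathcal T$, let
$$\Phi_n(s)=n\big[F(s/\sqrt n,\ d(s)/n)-F(0)\big].$$
By Theorem 1, in $C^2$ on bounded sets,
$$\Phi_n(s)=\tfrac12\|\hat s_n\|_\Lambda^2-\tfrac12\|s-\hat s_n\|_\Lambda^2+o_P(1).\tag{12}$$
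Here $\|\cdot\|_\Lambda$ is the norm that $\Lambda$ induces on $\mathcal T$, and $\hat s_n$ represents $\xi_n|_{\mathcal T}$ in the associated inner product. The sequence $\hat s_n$ is tight with nondegenerate Gaussian limits. So $\liminf\mathbb P(\hat s_n\in O)>0$ for every nonempty open $O\subset\mathcal T$.

By (10), every maximizer of $F$ on $\overline{\mathcal C}$ has a rescaled coordinate $\tilde s=O_P(1)$ in $\overline{\mathcal K}$. The event $\mathcal E$ occurs exactly when one such $\tilde s$ lies in $\mathcal K$. For fixed $y\in\overline{\mathcal K}$ and $\delta>0$, (12) gives, outside an event of vanishing probability,
$$\|\hat s_n-y\|_\Lambda\le\delta\quad\Longrightarrow\quad\|\tilde s-y\|_\Lambda\le3\delta.\tag{13}$$

**Existence.** Take $y\in\mathcal K$ and $\delta$ small. Since $\mathcal K$ is relatively open in $\overline{\mathcal K}$, (13) gives $\liminf\mathbb P(\mathcal E)>0$.

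**Nonexistence.** Consider the commutative subspaces for which $e_r$ is a cyclic vector of $L_1$. This condition is relatively open. Under it, $L_i$ is the unique polynomial in $L_1$ of degree less than $r$ with $L_ie_r=e_i$. These subspaces thus form a smooth graph over an open subset of $\{L_1:L_1e_r=e_1\}$. They also lie on the graph of $d(\cdot)$, so their $t$-coordinates form an embedded manifold $\mathcal M\subset\mathcal T$.

Let $y\in\mathcal M$ correspond to the shift $L_1:e_r\mapsto e_1\mapsto\dots\mapsto e_{r-1}\mapsto0$. Perturbing $L_1e_{r-1}$ produces every monic characteristic polynomial close to $X^r$. Some of these have $r$ distinct real roots, so $y\in\overline{\mathcal K}$. Others have a nonreal root, so there are points $y'\in\mathcal M\setminus\overline{\mathcal K}$ arbitrarily close to $y$.

Fix a small $\delta$ and such a $y'$ within $\delta/2$ of $y$. The compact set
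$$\mathcal B=\overline{\mathcal K}\cap\{\|s-y\|_\Lambda\le3\delta\}$$
lies in $\mathcal M$. For $s\in\mathcal B$, the chord $s-y'$ is nonzero and nearly tangent to $\mathcal M$ at $s$. So the gradient of $\|s-y'\|_\Lambda^2$ along $\mathcal M$ is bounded away from zero on $\mathcal B$.

Suppose that $\hat s_n$ lies in a sufficiently small fixed ball around $y'$. By (12), outside an event of vanishing probability, $\Phi_n|_{\mathcal M}$ has no critical point in $\mathcal B$. But a maximizer $\tilde s\in\mathcal K$ would lie in $\mathcal B$ by (13). It would also be critical, because $\mathcal K\cap\mathcal M$ is open in $\mathcal M$. Hence $\mathcal E$ fails, and $\limsup\mathbb P(\mathcal E)<1$.

**Rank three.** We recall the correspondence of Delone & Faddeev (1964). Give $\mathbb R^3$ the product $e_ie_j=L_ie_j$, with unit $1=e_3$. The $L_i$ commute exactly when this product is commutative and associative. To $t\in\mathcal T$ attach the binary cubic
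$$\gamma_t(x)=\det\Big(x,\ \sum_{i,j}x_ix_j\,t_{ij}\Big),\qquad x\in\mathbb R^2,\quad t_{ij}=(t_{ij}^1,t_{ij}^2)^\top.$$

Adding multiples of $1$ to $e_1$ and $e_2$ preserves $\gamma_t$, and we can use this to make $t_{12}=0$. For any $t_{11}=(a,b)^\top$ and $t_{22}=(g,h)^\top$, the table
$$e_1^2=ae_1+be_2-bh,\qquad e_1e_2=bg,\qquad e_2^2=ge_1+he_2-ag$$
is associative. So every $t\in\mathcal T$ gives a commutative subspace, and $\mathcal K$ is open in $\mathcal T$.

If $b\ne0$, the minimal polynomial of $e_1$ is
$$X^3-aX^2+bhX-b^2g=\gamma_t(X,b)/b.$$
Thus, off a hyperplane, $t\in\mathcal K$ exactly when $\gamma_t$ has three distinct real roots.

By (10) and (12), the maximizer of $F$ over commutative subspaces has rescaled coordinate $\hat s_n+o_P(1)$. On any fixed ball, $\Phi_n$ is strictly concave with probability tending to one. As in Section A.4, up to an event of vanishing probability, $\mathcal E$ occurs exactly when this maximizer lies in $\mathcal K$.

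Let $n\to\infty$ and then $\varepsilon\to0$. By Theorem 1(b), (5) and (6), $\varepsilon^2\hat s_n$ converges in law to the maximizer of $\xi(s)-\frac12\mathcal Q_2(s)$ on $\mathcal T$. Here $\xi$ is a centered Gaussian linear form of variance $\mathcal Q_1(s)=4c_3\sum_i\|\dot B_i\|_F^2$, and $\mathcal Q_2=-c_3\nabla^2\kappa(\mathfrak a_*)$.

Suppose now that $\sigma_1=\sigma_2$, and let $C_i=(s_{ij}^l)_{l,j}\in\mathbb R^{2\times2}$. Then $\dot B_i$ is the projection of $C_i$ onto $S^\perp$. The traceless part $C_i^0$ and the projection of $I_2$ are orthogonal eigenvectors of $\kappa|_{S^\perp}$, with eigenvalues independent of $i$ and $s$. Also $\kappa(E_{13})=\kappa(E_{23})$. Hence $\mathcal Q_1$ and $\mathcal Q_2$ are both positive combinations of
$$\sum_i\|C_i^0\|_F^2\qquad\text{and}\qquad\sum_i(\operatorname{Tr}C_i)^2.$$

Identify $s$ with the array $[OC_i]_{kj}$, where $O=E_{12}-E_{21}$. Its symmetrization in $(j,k)$ is $[OC_i^0]_{kj}$, and its full symmetrization is the tensor of $\gamma_s$. Fully symmetric arrays have $\operatorname{Tr}C_i=0$. It follows that, for both forms, they are orthogonal to the kernel of full symmetrization. On fully symmetric arrays, both forms are multiples of the squared Frobenius norm.

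The limiting cubic is therefore that of an isotropic Gaussian symmetric tensor. Almost surely its discriminant and its coefficient $b$ are nonzero. If $p$ is the probability that it has three real roots, Kostlan's formula gives $1+2p=\sqrt3$. ∎

### A.7 Proof of Proposition 3

By Section A.1, a near-optimal fit equals $\mathbf X(\theta,\mathfrak a)$ with $\mathfrak a$ split and $F(\mathfrak a)\ge F(\mathfrak a_*)-1/n$. Each $v_a$ is proportional to $Vq_a$, where $q_a$ is a common left eigenvector of $\mathfrak a$.

By (10), together with $d=d(t)$ when $r\ge3$, we have $t=O_P(\delta_n)$ and $d=O_P(\delta_n^2)$. The scaling (9) then shows that the eigenvalues of each $L_i$ are $O_P(\delta_n)$.

If $q^\top L_i=\mu_iq^\top$, applying both sides to $e_r$ gives $\langle q,e_i\rangle=\mu_i\langle q,e_r\rangle$. So each $q_a$ is proportional to $e_r+O_P(\delta_n)$. By Lemma 1, $\theta$ is within $O_P(n^{-1/2})$ of the maximizer $\theta_*$ at $\mathfrak a_*$. Hence each $v_a$ is proportional to $v_*+O_P(\delta_n)$, where
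$$v_*=\begin{bmatrix}e_r\\\varepsilon Q_*e_r\end{bmatrix}.$$
This vector is orthogonal to $y_1,\dots,y_{r-1}$, which proves (a).

By (a), $X_0$ is within $O_P(\delta_n)\max_a\lambda_a$ of a matrix of rank one. Its second singular value is at least $1/(2\varepsilon)$. This proves (b).

For (c), the law of $Q_*e_r$ on $\{\|\mathbf N\|\le K\}$ is rotationally invariant. In the original coordinates we can thus write
$$\sqrt{n_2}\,v_*=\ell_r+\varsigma g+w,$$
where $g$ is standard Gaussian, $0\le\varsigma\le\varepsilon R$ and $\|w\|=o_P(\sqrt n)$.

The density of $1+\varsigma g_1$ on $[-\frac12,\frac12]$ is bounded uniformly in $\varsigma$. By (a) and the Glivenko–Cantelli theorem, $\operatorname{sign}(v_a)$ therefore differs from $\pm\operatorname{sign}(\ell_r+\varsigma g)$ in $o_P(n)$ entries. With $g'_j=\ell_{r,j}g_j$,
$$\frac1{n_2}\sum_j\ell_{i,j}\operatorname{sign}(\ell_{r,j}+\varsigma g_j)=\frac1{n_2}\sum_j\ell_{i,j}\ell_{r,j}\operatorname{sign}(1+\varsigma g'_j).$$
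For $i<r$, the product $\ell_{i,j}\ell_{r,j}$ equals $1$ on exactly half of the samples. Applying Glivenko–Cantelli on each half shows that the sum tends to zero, uniformly in $\varsigma$. ∎
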